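# Global Convergence of a Full-Step Newton Process with Truncated Tangents for Network Flow Assignment with BPR-Type Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the user equilibrium in an arbitrary network with any number of origin-destination pairs. Each delay is assumed to be affine, or smooth with a positive, nondecreasing and log-concave derivative, or a finite sum of such functions. This covers BPR functions with arbitrary exponents $d\ge1$ and polynomials with nonnegative coefficients. The equilibrium is represented as the fixed point of a mapping that replaces each delay term by its tangent, truncated at the free-flow time. We prove that simple iteration of this mapping, with no step size, line search or regularization, converges from every positive initial point. The convergence is ultimately quadratic on the used nonlinear links, and on all links if the delays are positive and strictly increasing. For BPR exponents in $[2,d]$, a variant with a preset floor converges geometrically with a ratio that depends only on $d$ and the number of nonlinear links. Without truncation the iteration can fail to converge, for every exponent $d>1$.

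Keywords: *user equilibrium, system optimum, fixed point, Newton's method, global convergence*

## INTRODUCTION

Wardrop's principles [21] single out two assignments of traffic in a network, the user equilibrium and the system optimum. For the usual delay functions both are solutions of convex programs [4], and many algorithms have been devised for them [19]. The delay most common in applications is the BPR function $a+bx^d$, typically with $d=4$.

Krylatov [14] wrote the equilibrium problem for parallel routes as an explicit fixed point problem. One step of his iteration replaces the delays by their tangents and finds the equilibrium of the resulting network. It is thus Newton's method in the sense of Josephy [13]. He proved that it converges near the solution, and does so quadratically if the delays are $C^2$ with derivatives bounded away from zero. The attraction of the process is that nothing in it has to be tuned. However, the result is local and concerns parallel routes only, and the derivative of a BPR function vanishes on every unused link. We ask whether an iteration of this kind can converge from every initial point on every network.

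The classical global theorem for the full Newton step requires an order-convex mapping with nonnegative inverse Jacobians [18], a structure that general networks lack. Otherwise, global convergence is usually obtained by controlling the step. Newton methods for networks and variational inequalities use a line search [5, 16], and so does the global analysis of the recent lifted Newton method for power laws [8]. Regularized Newton methods use a Lipschitz constant or an acceptance test [15, 17]. We know of no Newton-type process without such control that has been proved to converge globally on all networks with BPR delays.

In this article we show that one natural correction suffices: *a linearized travel time is not allowed to fall below the free-flow time*. Suppose that the delays are affine or have positive, nondecreasing, log-concave derivatives. Then the corrected process converges from every positive initial point on every network (Theorem 2). On the used nonlinear links it converges quadratically, without strict complementarity, and the same holds for the whole flow when the delays are positive and strictly increasing (Theorem 3). The proof does not rely on descent of the objective. It rests on an explicit *lower* bound for the optimal value, which turns out never to decrease along the process.

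For BPR exponents in $[2,d]$, a preset floor gives an iteration bound independent of the demands and the delay coefficients (Theorem 4). For $d=4$, relative accuracy $\varepsilon$ takes $O(m^{3/5}\ln(m/\varepsilon))$ steps in a network with $m$ links. We also show that the correction cannot be omitted for any exponent $d>1$ (Theorem 5). All auxiliary problems are assumed to be solved exactly.

Some ingredients have precedents. Truncating a linear model of the *objective* at a known lower bound stabilizes gradient methods [2], whereas we truncate a model of its derivative. Increasing energies occur in the analysis of reweighted least squares for $\ell_p$ regression [1, 10]. For that problem these more elaborate methods have a smaller exponent, $(p-2)/(3p-2)$, than the exponent $(p-2)/p$, $p=d+1$, of Theorem 4. Decreasing floors are also customary in reweighted least squares [7].

Section 1 constructs the mapping and proves global and quadratic convergence. Section 2 bounds the number of iterations, and Section 3 treats the process without truncation. Section 4 carries the results over to the system optimum and to a nonlinear program.

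## 1. A USER EQUILIBRIUM IN AN ARBITRARY NETWORK

Consider a directed graph with links $i=\overline{1,m}$ and a set $W$ of origin-destination pairs. Each pair $w$ is joined by at least one route and has a demand $F_w>0$. Put $F=\sum_wF_w$. The link flows obtained by distributing the demands over simple paths form a polytope $K\subset[0,F]^m$. Fix $S\ge F$.

We call a delay $t$ *admissible* in either of two cases:

* $t(x)=a+cx$ with $a,c\ge0$;
* $t=a+g$, where $a\ge0$, the function $g\in C^1[0,S]\cap C^2(0,S]$ is not linear, $g(0)=0$, and $g'$ is positive, nondecreasing and log-concave on $(0,S]$.

Examples of the second kind are $a+bx^d$ with $d>1$ and $a+b(e^{cx}-1)$, where $b,c>0$. A link whose delay is a finite sum of admissible functions is regarded as a series of links. We may therefore assume that every $t_i$ is admissible.

Let $N$ be the set of links with delays of the second kind, and let $n=|N|\ge1$. The user equilibria are the minimizers over $K$ of the function [4]

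$$Z(f)=\sum_{i=1}^m\int_0^{f_i}t_i(u)\,du=\varphi(f)+\sum_{i\in N}T_i(f_i),\tag{1}$$

where

$$\varphi(f)=\sum_{i=1}^m a_if_i+\frac12\sum_{i\notin N}c_if_i^2,\qquad T_i(x)=\int_0^xg_i(u)\,du .$$

Fix an equilibrium $f^*$ and put $Z^*=Z(f^*)$. By strict convexity of the $T_i$, the vector $f_N^*=(f^*_i)_{i\in N}$ is the same for all equilibria.

For $i\in N$, introduce the tangent to $g_i$ at $s$ and its zero:

$$\ell_i(s,x)=g_i(s)+g_i'(s)(x-s),\qquad \kappa_i(s)=s-\frac{g_i(s)}{g_i'(s)},\qquad\kappa_i(0)=0.$$

For a BPR function, $\kappa_i(s)=(1-1/d_i)s$. Given $s\in[0,S]^N$, form the *auxiliary network* by replacing each $t_i$, $i\in N$, with the *truncated tangent*

$$\max\{t_i(0),\ t_i(s_i)+t_i'(s_i)(x-s_i)\}=a_i+g_i'(s_i)\,(x-\kappa_i(s_i))_+ .\tag{2}$$

Its equilibria are the solutions of the problem

$$\min_{f\in K}\ \varphi(f)+\sum_{i\in N}q_i(s_i,f_i),\qquad q_i(s,x)=\frac12g_i'(s)\,(x-\kappa_i(s))_+^2 .\tag{3}$$

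A link with delay (2) is equivalent to two parallel links, one with constant delay and capacity $\kappa_i(s_i)$ and the other with affine delay. So (3) is a convex quadratic flow problem. For rational data it is solvable in strongly polynomial time; see [20] for one origin and [6] for many.

Let $\Phi(s)$ consist of the vectors with components

$$\max\{f_i,\kappa_i(s_i)\},\qquad i\in N,\tag{4}$$

where $f$ solves (3).

We first record some facts about a single link and omit its index.

**Lemma 1.** *Let $s,v\in(0,S]$. Then:*

(a) $0<\kappa(s)<s$, *and $\kappa$ is continuous and nondecreasing on $[0,S]$;*

(b) $g'(\kappa(s))\ge g'(s)/e$;

(c) *the function*

$$J(s,v)=\frac{T(v)}{g(v)}\,\ell(s,v)-T(s)-g(s)(v-s)$$

*vanishes for $s=v$ and is positive for $s\ne v$.*

**Proof.** The function $\lambda=g''/g'$ is nonnegative, nonincreasing and not identically zero, so it is positive near zero. Hence $0<g(s)<sg'(s)$. Together with $\kappa'=gg''/(g')^2\ge0$, this gives (a). For $0<u\le v$ we also have

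$$g'(u)\ge\int_0^u\lambda(x)g'(x)\,dx\ge\lambda(v)g(u).\tag{5}$$

Write $\kappa=\kappa(s)$. The equality $g(s)=(s-\kappa)g'(s)$ means that $g(\kappa)=\int_\kappa^s(g'(s)-g'(u))\,du$. By (5) and the monotonicity of $\lambda$,

$$g'(\kappa)\ge\lambda(\kappa)g(\kappa)\ge\int_\kappa^s(g'(s)-g'(u))\lambda(u)\,du=g'(s)\ln\frac{g'(s)}{g'(\kappa)}-g'(s)+g'(\kappa).$$

This yields (b), which is a form of a classical bound in reliability theory [3].

For (c), fix $v$ and put $h=T(v)/g(v)$. Since $g(u)\le ug'(u)$, we have $g'(u)>\lambda(v)g(u)$ for small $u$. Integrating (5) over $(0,v)$ therefore gives $h\lambda(v)<1$. Furthermore,

$$\frac{\partial J}{\partial s}=(s-v)\,g'(s)\,(1-h\lambda(s)).$$

Let $s_0<v$ be the supremum of those $s$ for which $h\lambda(s)\ge1$, with $s_0=0$ if there are none. Then $J(\cdot,v)$ is nondecreasing on $[0,s_0]$, strictly decreasing on $[s_0,v]$, and strictly increasing on $[v,S]$. Also $J(v,v)=0$ and $J(0,v)=hg'(0)v\ge0$.

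It remains to exclude $J(s,v)=0$ for $0<s\le s_0$. In that case $J(\cdot,v)$ would vanish on $[0,s]$, so that $g'(0)=0$ and $\lambda=1/h$ on $(0,s)$. The latter gives $g'(0)=g'(s)e^{-s/h}>0$, a contradiction. Lemma 1 is proved. □

For $g(x)=bx^d$, direct calculation gives

$$J(s,v)=\frac{g'(s)(v-s)^2}{d+1}.\tag{6}$$

**Theorem 1.** *Let the delays be admissible. For $s\in(0,S]^N$, the set $\Phi(s)$ is a single point of $(0,S]^N$. A vector $s\in[0,S]^N$ satisfies $s\in\Phi(s)$ if and only if $s=f_N^*$.*

**Proof.** Let all $s_i$ be positive. If two solutions of (3) had different values of some $(f_i-\kappa_i(s_i))_+$, their midpoint would have a smaller objective value. With Lemma 1(a), this gives the first claim.

By Lemma 1(a), the vector (4) equals $s$ exactly when $f_N=s$. At such a flow the auxiliary delays equal the true delays, so the equilibrium conditions of the two networks coincide. Theorem 1 is proved. □

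**Remark 1.** For parallel routes with nonlinear delays and $s>0$, the mapping is explicit:

$$\Phi_i(s)=\kappa_i(s_i)+\frac{(\tau-a_i)_+}{t_i'(s_i)},$$

where $\tau$ is the least number with $\sum_{a_i\le\tau}[\kappa_i(s_i)+(\tau-a_i)/t_i'(s_i)]\ge F$. If $\tau>\max_ia_i$, this is the formula of [14].

Theorem 1 leads to the iterative process

$$s^{k+1}=\Phi(s^k),\qquad s^0\in(0,S]^N.\tag{7}$$

Denote by $f^{k+1}$ any solution of (3) for $s=s^k$. For $i\in N$, put

$$\mu_i^{k+1}=\ell_i(s_i^k,s_i^{k+1}),\qquad\beta_i^{k+1}=\mu_i^{k+1}/g_i(s_i^{k+1}).$$

Thus $a_i+\mu_i^{k+1}$ is the travel time on link $i$ in the auxiliary equilibrium. Truncation gives $\beta_i^{k+1}\ge0$, and convexity of $g_i$ gives $\beta_i^{k+1}\le1$. For $k\ge1$, define

$$V_k=\varphi(f^k)+\sum_{i\in N}\beta_i^kT_i(s_i^k),\qquad r_i^k=(1-\beta_i^k)T_i(s_i^k),\qquad R_k=\sum_{i\in N}r_i^k .$$

For BPR functions, $V_k=\varphi(f^k)+\sum_{i\in N}f_i^k\mu_i^k/(d_i+1)$.

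**Theorem 2.** *For every network with admissible delays and every $s^0\in(0,S]^N$, the process* (7) *satisfies*

$$V_k\le V_{k+1}\le Z^*\le Z(f^k)\le V_k+R_k,\qquad k\ge1.\tag{8}$$

*Moreover, $s^k\to f_N^*$ and $R_k\to0$. In particular, $Z(f^k)\to Z^*$, and every limit point of $\{f^k\}$ is a user equilibrium.*

**Proof.** The argument has four parts. Sums without a stated range are taken over $N$.

(I) We prove (8). The function $q_i(s_i^{k-1},\cdot)$ is nondecreasing and vanishes up to $\kappa_i(s_i^{k-1})$. Hence $(f^k,s^k)$ minimizes $\varphi(f)+\sum q_i(s_i^{k-1},u_i)$ over the convex set

$$\Omega=\{(f,u):\ f\in K,\ u\ge f_N\}.$$

The derivative of $q_i(s_i^{k-1},\cdot)$ at $s_i^k$ is $\mu_i^k$. Therefore

$$\langle\nabla\varphi(f^k),f-f^k\rangle+\sum\mu_i^k(u_i-s_i^k)\ge0,\qquad(f,u)\in\Omega .\tag{9}$$

In the same way, optimality of $f^*$ gives

$$\langle\nabla\varphi(f^*),f-f^*\rangle+\sum g_i(f_i^*)(u_i-f_i^*)\ge0,\qquad(f,u)\in\Omega .\tag{10}$$

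Since $\varphi$ is convex and $\mu_i^k=\beta_i^kg_i(s_i^k)$, inequality (9) implies

$$V_k\le\varphi(f)+\sum\beta_i^k\big[T_i(s_i^k)+g_i(s_i^k)(u_i-s_i^k)\big],\qquad(f,u)\in\Omega .\tag{11}$$

Take $(f,u)=(f^{k+1},s^{k+1})$. By the definition of $J_i$, the bracket then equals $\beta_i^{k+1}T_i(s_i^{k+1})-J_i(s_i^k,s_i^{k+1})$. Consequently,

$$V_{k+1}-V_k\ge\sum\delta_i^k,\qquad\delta_i^k=(1-\beta_i^k)\,\beta_i^{k+1}\,T_i(s_i^{k+1})+\beta_i^k\,J_i(s_i^k,s_i^{k+1}).\tag{12}$$

Each $\delta_i^k$ is nonnegative, by Lemma 1(c) and because all the $\beta$'s lie in $[0,1]$.

Taking $(f,u)=(f^*,f_N^*)$ in (11), we obtain

$$Z^*-V_k\ge\sum\big[(1-\beta_i^k)T_i(f_i^*)+\beta_i^kD_i(s_i^k)\big]\ge0,\tag{13}$$

where $D_i(s)=T_i(f_i^*)-T_i(s)-g_i(s)(f_i^*-s)$ is continuous and is positive for $s\ne f_i^*$. Finally, $f_N^k\le s^k$ gives $Z(f^k)\le\varphi(f^k)+\sum T_i(s_i^k)=V_k+R_k$. Thus (8) holds, and (12) shows that $\delta_i^k\to0$.

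(II) We prove that $V_k\to Z^*$. By a diagonal argument, there is a sequence $k_\nu\to\infty$ such that $(s_i^{k_\nu+j},\beta_i^{k_\nu+j})$ has a limit $(\bar s_i^j,\bar\beta_i^j)$ for every $i\in N$ and $j\ge0$. By (8),

$$0\le Z^*-\lim_k V_k\le\sum(1-\bar\beta_i^j)T_i(\bar s_i^j)\qquad\text{for every }j .$$

It suffices to show that each term on the right tends to zero as $j\to\infty$. Fix a link and omit its index.

If $\bar s^j=0$ for all $j$, there is nothing to prove. Otherwise the inequality $\bar s^{j+1}\ge\kappa(\bar s^j)$ shows that $\bar s^j>0$ for all $j$ from some $j_0$ on. For these $j$, continuity gives

$$\bar\beta^{j+1}g(\bar s^{j+1})=\ell(\bar s^j,\bar s^{j+1}),\qquad\bar\beta^jJ(\bar s^j,\bar s^{j+1})=0 .$$

Suppose that $\bar\beta^j>0$ for some $j\ge j_0$. Then $\bar s^{j+1}=\bar s^j$ by Lemma 1(c), and so $\bar\beta^{j+1}=1$. By induction, all later terms vanish.

In the remaining case $\bar\beta^j=0$ for all $j\ge j_0$. Then $\bar s^{j+1}=\kappa(\bar s^j)$, and $\bar s^j\to0$ by Lemma 1(a).

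(III) Let $U=\{i\in N:f_i^*>0\}$. By (II) and (13), $\beta_i^k\to1$ and $s_i^k\to f_i^*$ for $i\in U$. Put $\varepsilon_k=\max_{i\in U}|s_i^k-f_i^*|$, with $\varepsilon_k=0$ if $U$ is empty.

Add (9), with index $k+1$ and $(f,u)=(f^*,f_N^*)$, to (10) with $(f,u)=(f^{k+1},s^{k+1})$. The result is

$$M_{k+1}+\sum\big(\mu_i^{k+1}-g_i(f_i^*)\big)\big(s_i^{k+1}-f_i^*\big)\le0,$$

where $M_{k+1}=\langle\nabla\varphi(f^{k+1})-\nabla\varphi(f^*),f^{k+1}-f^*\rangle\ge0$. For $i\in U$,

$$\mu_i^{k+1}-g_i(f_i^*)=g_i'(s_i^k)(s_i^{k+1}-f_i^*)-\zeta_i^k,$$

where $\zeta_i^k=g_i(f_i^*)-\ell_i(s_i^k,f_i^*)=O(\varepsilon_k^2)$ by Taylor's formula. Using $\zeta y\le cy^2/2+\zeta^2/(2c)$ for $c>0$, we arrive at

$$M_{k+1}+\frac12\sum_{i\in U}g_i'(s_i^k)(s_i^{k+1}-f_i^*)^2+\sum_{i\in N\setminus U}\mu_i^{k+1}s_i^{k+1}\le\sum_{i\in U}\frac{(\zeta_i^k)^2}{2g_i'(s_i^k)}=O(\varepsilon_k^4).\tag{14}$$

All terms on the left are nonnegative, so $\varepsilon_{k+1}=O(\varepsilon_k^2)$. In particular, $\varepsilon_k$ tends to zero faster than any geometric sequence.

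(IV) Let $i\in N\setminus U$. We have $\mu_i^{k+1}=g_i'(s_i^k)(s_i^{k+1}-\kappa_i(s_i^k))$, and Lemma 1(b) gives $g_i'(s_i^k)\ge e^{-k}g_i'(s_i^0)$. Hence (14) implies

$$\big(s_i^{k+1}-\kappa_i(s_i^k)\big)^2\le\frac{\mu_i^{k+1}s_i^{k+1}}{g_i'(s_i^k)}=O(e^k\varepsilon_k^4)\to0 .$$

Thus $\bar s=\limsup_ks_i^k$ satisfies $\bar s\le\kappa_i(\bar s)$, which forces $\bar s=0$.

We have shown that $s^k\to f_N^*$. Since $\beta_i^k\to1$ on $U$ and $s_i^k\to0$ on $N\setminus U$, we also have $R_k\to0$. Theorem 2 is proved. □

By (8), the computable number $Z(f^k)-V_k$ bounds the error in the objective and tends to zero. It can therefore serve as a stopping criterion.

**Theorem 3.** *Under the assumptions of Theorem 2, there is a constant $C$ such that, for all sufficiently large $k$,*

$$\|f_U^{k+1}-f_U^*\|\le C\|f_U^k-f_U^*\|^2 .$$

*If, in addition, all delays are strictly increasing and $t_i(0)>0$ for $i\in N$, then the same estimate holds for the whole flow:*

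$$\|f^{k+1}-f^*\|\le C\|f^k-f^*\|^2 .$$

**Proof.** For $i\in U$ and large $k$ we have $s_i^k>\kappa_i(s_i^{k-1})$, and so $s_i^k=f_i^k$. The first claim follows from (14).

Under the additional assumptions, $M_{k+1}=\sum_{i\notin N}c_i(f_i^{k+1}-f_i^*)^2$ with all $c_i>0$. Hence (14) gives $f_i^{k+1}-f_i^*=O(\varepsilon_k^2)$ for $i\notin N$ as well. For large $k$, inequality (9) with index $k+1$ and $(f,u)=(f^*,f_N^*)$ yields

$$\sum_{i\in N\setminus U}a_if_i^{k+1}\le\sum_{i\notin N}t_i(f_i^{k+1})(f_i^*-f_i^{k+1})+\sum_{i\in U}(a_i+\mu_i^{k+1})(f_i^*-f_i^{k+1})=O(\varepsilon_k^2).$$

Since $a_i>0$, this bounds the remaining components. Theorem 3 is proved. □

Unused routes may tie with used ones in Theorem 3, and the derivatives of the delays may vanish on unused links.

**Remark 2.** Every nonnegative nondecreasing delay $t\in C^4[0,S]$ with $t''>0$ on $[0,S]$ is a finite sum of admissible delays. Indeed, choose an integer $l\ge\max\{1,S^2\max(\ln t'')''\}$ and put

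$$\chi_j(x)=\binom lj(x/S)^j(1-x/S)^{l-j},\qquad j=\overline{0,l}.$$

Then $\sum_j\chi_j=1$ and $(\ln\chi_j)''\le-l/S^2$, so each $t''\chi_j$ is log-concave. Define $g_j$ by $g_j''=t''\chi_j$ and $g_j(0)=g_j'(0)=0$. The integral from $0$ to $x$ of a log-concave function is log-concave, so $g_j$ is admissible. Finally, $t(x)=t(0)+t'(0)x+\sum_jg_j(x)$.

## 2. THE NUMBER OF ITERATIONS FOR BPR DELAYS

Theorem 3 does not say when the quadratic phase begins. To obtain a uniform bound, we keep the points of tangency above a slowly decreasing floor.

Let $g_i(x)=b_ix^{d_i}$ on $[0,\infty)$, with $2\le d_i\le d$ for $i\in N$. Affine links are still allowed, so polynomials with nonnegative coefficients are included. Take $B>0$ with $B\ge Z^*-\min_K\varphi$, and put

$$p=d+1,\qquad\gamma=\frac2p,\qquad\theta=\frac{n^{\gamma-1}}{20p^2},\qquad\omega_k=\frac Bn(1-\theta)^k .$$

Define $\sigma_i^k>0$ by $T_i(\sigma_i^k)=\omega_k$. Starting from $s^0=\sigma^0$, let

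$$\begin{gathered}f^{k+1}\in\operatorname*{Argmin}_{f\in K}\Big[\varphi(f)+\sum q_i\big(s_i^k,\max\{f_i,\sigma_i^{k+1}\}\big)\Big],\\ s_i^{k+1}=\max\{f_i^{k+1},\ \kappa_i(s_i^k),\ \sigma_i^{k+1}\}.\end{gathered}\tag{15}$$

Each step is again a convex quadratic flow problem, and no step is shortened or rejected.

**Theorem 4.** *For the delays just described, the process* (15) *satisfies*

$$Z(f^k)-Z^*\le(10pn)^{p/2}(1-\theta)^kB,\qquad k\ge1.$$

*The conclusions of Theorem 3 also hold for this process, with the same additional assumptions for the second one.*

**Proof.** Define $\mu^k$, $\beta^k$, $V_k$, $r^k$, $R_k$ and $\delta^k$ as before. To include $k=0$, let $f^0$ minimize $\varphi$ over $K$ and put $\mu^0=\beta^0=0$. Write $\Delta_k=\sum\delta_i^k$.

(I) As in Theorem 2, inequalities (9) and (11) hold for all $k\ge0$ and all $(f,u)\in\Omega$ with $u\ge\sigma^k$. Also $Z^*\le Z(f^k)\le V_k+R_k$ for $k\ge1$. Taking $f=f^*$ and $u_i=\max\{f_i^*,\sigma_i^k\}$ in (11), we find that

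$$V_k\le\varphi(f^*)+\sum T_i(u_i)\le Z^*+n\omega_k .\tag{16}$$

Next take $f=f^{k+1}$ and $u_i=\max\{s_i^{k+1},\sigma_i^k\}$. This gives (12) with the additional term $-\sum\mu_i^k(\sigma_i^k-s_i^{k+1})_+$ on the right.

Since $s_i^{k+1}\ge(1-1/d_i)s_i^k$ and $(1-1/d_i)^{d_i}\ge1/4$, we have $\mu_i^k\le g_i(s_i^k)\le4g_i(s_i^{k+1})$. If $s_i^{k+1}<\sigma_i^k$, then

$$g_i(s_i^{k+1})(\sigma_i^k-s_i^{k+1})\le T_i(\sigma_i^k)-T_i(s_i^{k+1})\le\omega_k-\omega_{k+1}=\theta\omega_k .$$

Therefore

$$V_{k+1}-V_k\ge\Delta_k-4n\theta\omega_k .\tag{17}$$

(II) Put $\psi_k(r)=\min\{r,\omega_k^{1-\gamma}r^\gamma\}$. This function is increasing, concave and subadditive. Moreover, $\psi_{k+1}\le\psi_k$ and $\psi_k(r/2)\le2^{-\gamma}\psi_k(r)\le(d/p)\psi_k(r)$. We claim that

$$\psi_k(r_i^{k+1})\le\frac dp\,\psi_k(r_i^k)+3d\,\delta_i^k .\tag{18}$$

Write $T=T_i(s_i^k)\ge\omega_k$, $\beta=\beta_i^k$, $v=s_i^{k+1}/s_i^k$ and $y=d_i(v-1)\ge-1$. By the definitions and (6),

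$$r_i^k=(1-\beta)T,\qquad r_i^{k+1}=Tv\,(v^{d_i}-1-y),\qquad\delta_i^k=T\Big[(1-\beta)v(1+y)+\frac{\beta y^2}{d_i}\Big].$$

Note that $v^{d_i}\le e^y$. For $y>0$ we also have $v(1+y)\ge y^2/d_i$, and hence $Ty^2\le d\,\delta_i^k$. There are three cases.

* If $y\le0$, then $r_i^{k+1}\le Ty^2/2\le\frac12[(1-\beta)T+\beta Ty^2]\le\frac12r_i^k+\frac d2\delta_i^k$.
* If $0<y\le1$, then $v\le3/2$ and $e^y-1-y\le y^2$. Thus $r_i^{k+1}\le\frac32d\,\delta_i^k$.
* If $y>1$, then $v\le3y/2$ and $r_i^{k+1}\le Tv^p$. Thus $\psi_k(r_i^{k+1})\le\omega_k^{1-\gamma}T^\gamma v^2\le Tv^2\le\frac94d\,\delta_i^k$.

In each case (18) follows. Put $\Psi_k=\sum\psi_k(r_i^k)$. Summing (18) and multiplying by $p/d$, we obtain

$$(1+1/d)\,\Psi_{k+1}\le\Psi_k+3p\,\Delta_k .\tag{19}$$

(III) Let $\Pi_k=Z^*-V_k+n\omega_k+\Psi_k/(3p)$. By (17) and (19),

$$\Pi_{k+1}\le\Pi_k+3n\theta\omega_k-\frac{\Psi_{k+1}}{3pd}.\tag{20}$$

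We show by induction that $\Pi_k\le3n\omega_k$. This is true for $k=0$, because $Z^*-V_0\le B$ and $\Psi_0=n\omega_0=B$.

Suppose that it is true for $k$ and false for $k+1$. Both $Z^*-V_{k+1}$ and $\Psi_{k+1}$ are at most $R_{k+1}$, so $R_{k+1}>n\omega_{k+1}$. By subadditivity, $\Psi_{k+1}\ge\psi_{k+1}(R_{k+1})\ge n^\gamma\omega_{k+1}$. Now (20) and the choice of $\theta$ give

$$\Pi_{k+1}\le3n\omega_{k+1}+\Big[6n\theta-\frac{(1-\theta)n^\gamma}{3pd}\Big]\omega_k\le3n\omega_{k+1},$$

a contradiction.

In view of (16), it follows that $\psi_k(R_k)\le\Psi_k\le9pn\,\omega_k$, that is, $R_k\le(9pn)^{p/2}\omega_k$. Hence

$$Z(f^k)-Z^*\le n\omega_k+R_k\le(10pn)^{p/2}\omega_k,$$

which proves the estimate.

The estimate implies $f_N^k\to f_N^*$. By (15), $s^k\to f_N^*$ as well, and $s_i^k=f_i^k$ for $i\in U$ and large $k$. Repeat the derivation of (14) and the proof of Theorem 3, using $u_i=\max\{f_i^*,\sigma_i^{k+1}\}$ in (9). For large $k$, the only change is that the terms $\mu_i^{k+1}s_i^{k+1}$, $i\in N\setminus U$, become $\mu_i^{k+1}(s_i^{k+1}-\sigma_i^{k+1})$. These are still nonnegative. Theorem 4 is proved. □

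**Remark 3.** One can choose $B$ so that the data disappear from the bound. Put $Z_i(x)=\int_0^xt_i$. Send each demand $F_w$ along a shortest path for the lengths $Z_i(F_w)$, and call the resulting flow $\bar f$.

By a cut argument, each pair $w$ has a route on which $f_i^*\ge F_w/m$. Since $Z_i(cx)\le c^pZ_i(x)$ for $c\ge1$, each of the shortest paths has length at most $m^pZ^*$. Convexity then gives $Z(\bar f)\le(m|W|)^pZ^*$. If $Z(\bar f)=0$, the flow $\bar f$ is optimal. Otherwise take $B=Z(\bar f)$. As $|W|\le m^2$, we have $Z(f^k)\le(1+\varepsilon)Z^*$ after

$$O\Big(d^2\,n^{(d-1)/(d+1)}\big[\ln(1/\varepsilon)+d\ln(dm)\big]\Big)$$

steps, whatever the demands and coefficients.

## 3. THE PROCESS WITHOUT TRUNCATION

The direct extension of [14] to an arbitrary network takes for $f^{k+1}$ a minimizer over $K$ of the second-order Taylor polynomial of $Z$ at $f^k$. We call this the *untruncated process*.

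**Theorem 5.** *For every real $d>1$ there is an acyclic network with several origin-destination pairs, whose delays are affine or of the form $a+bx^d$ with nonnegative coefficients, such that the untruncated process fails to converge for all initial flows in a nonempty relatively open subset of $K$.*

**Proof.** We first construct a cycle on a polytope and then realize the polytope by a network. Symmetric cycles serve a similar purpose in [11], and the encoding of linear systems by multicommodity flows goes back to [12].

(I) Put $\rho=1-1/d$ and $w=\rho^{d-1}$. For a nonnegative $P$-periodic sequence $x$, let

$$y_k=x_{k+1}-\rho x_k,\qquad\mu_k=d\,x_k^{d-1}y_k,\qquad A_x(j)=\sum_{k=0}^{P-1}\mu_ky_{k+j}.$$

Thus $\mu_k$ is the value at $x_{k+1}$ of the tangent to the function $u^d$ at $x_k$. We shall find three such sequences $x^+,x^-,x^\circ$ and positive weights $b_+,b_-,b_\circ$ for which $A=\sum_\tau b_\tau A_{x^\tau}$ satisfies, with some constant $\alpha$,

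$$\Big|A(0)-\alpha+\frac14\Big|<\frac1{10d^2},\qquad|A(j)-\alpha|<\frac1{10d^2},\quad j=\overline{1,P-1}.\tag{21}$$

Each sequence is specified by its numbers $\mu_0,\dots,\mu_{P-3}$ through

$$x_0=1,\qquad x_{k+1}=\rho x_k+\frac{\mu_k}{d\,x_k^{d-1}}\quad(0\le k\le P-3),\qquad x_{P-1}=0 .$$

Then $y_{P-1}=1$, $\mu_{P-1}=0$, $y_{P-2}=-\rho x_{P-2}$ and $\mu_{P-2}=-(d-1)x_{P-2}^d$. In particular,

$$A_x(j)=\mu_{P-1-j}+\sum_{l=0}^{P-2}\mu_{l-j}\,y_l .\tag{22}$$

Take integers $L\ge3$ and $P\ge2L+3$. Define a $P$-periodic sequence by $\eta_0=1/2$, $\eta_k=1$ for $1\le k\le2L$, and $\eta_k=0$ for $2L<k<P$. Put

$$\alpha=\sum_{k=0}^{2L}w^k\eta_k,\qquad E(j)=\sum_{k=0}^{2L}w^k\eta_k\eta_{k+j}.$$

Then $0\le E(j)\le\alpha\le1/(1-w)$ and $E(0)=\alpha-1/4$. For $1\le j<L$ we have $E(j)=\alpha+O(w^L)$. Here and below, the constants in $O$ depend only on $d$, and those in $O_L$ only on $d$ and $L$.

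For $x^\pm$, prescribe $\mu_k=\pm\varepsilon w^k\eta_k$. If $\varepsilon>0$ is small, then $x_k=\rho^k(1+O_L(\varepsilon))>0$ for $k\le P-2$, and $y_k=\pm\varepsilon\eta_k(1+O_L(\varepsilon))/d$ for $k\le P-3$. When the two expressions (22) are added, the prescribed values of the first term cancel. With $b_\pm=d/(2\varepsilon^2)$, we get

$$b_+A_{x^+}(j)+b_-A_{x^-}(j)=E(j)+O_L(\varepsilon+\rho^P/\varepsilon^2).$$

For $x^\circ$, put $\nu=\rho^{d(P-L/2)}$. Prescribe $\mu_k=\nu(\alpha-E(P-1-k))$ for $k\le P-1-L$, and $\mu_k=0$ for the remaining $k\le P-3$. These numbers are nonnegative, so $x_k\ge\rho^k$ for $k\le P-2$. It follows that $0\le y_k=O(\nu\rho^{-k(d-1)})$ for $k\le P-1-L$. Summing geometric series, we obtain

$$\sum_{k=0}^{P-3}\rho^{-k}y_k=O(\rho^{dL/2}),\qquad x_{P-2}=O(\rho^P),\qquad\sum_{l=0}^{P-2}|y_l|=O(\rho^{P-L}).$$

Hence $\mu_{P-2}=O(\nu\rho^{dL/2})$, and all $\mu_k$ are $O(\nu)$. With $b_\circ=1/\nu$, formula (22) gives

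$$b_\circ A_{x^\circ}(j)=O(\rho^{dL/2}+\rho^{P-L})+\begin{cases}0,&0\le j<L,\\ \alpha-E(j),&L\le j<P.\end{cases}$$

Choosing first $L$ large, then $\varepsilon$ small, and then $P$ large, we obtain (21).

(II) Let $H(j)=\sum_\tau b_\tau\sum_{k=0}^{P-1}\mu_k^\tau x_{k+j}^\tau$. Since $H(j+1)-\rho H(j)=A(j)$ and $H$ is periodic,

$$(1-\rho^P)H(j+1)=\sum_{l=0}^{P-1}\rho^lA(j-l).$$

By (21), for $j=\overline{1,P-1}$,

$$(1-\rho^P)\big(H(j+1)-H(1)\big)\ge\frac{1-\rho^j}4-\frac{2d}{10d^2}\ge\frac1{4d}-\frac1{5d}>0 .\tag{23}$$

Define points $X^k\in\mathbb R_+^{3P}$ by $X^k_{\tau,l}=x^\tau_{k+l}$, and give the coordinate $(\tau,l)$ the delay $b_\tau u^d$. Linearize these delays at $X^k$ and evaluate them at $X^{k+1}$. The scalar product of the resulting vector with $X^{k+j}$ is $H(j)$. By (23), the points $X^0,\dots,X^{P-1}$ are distinct, and $X^{k+1}$ is the unique solution of the linearized problem on their convex hull $Y$.

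The inequalities (23) are strict, so they survive small perturbations. We may therefore replace the $X^k$ by nearby nonnegative rational points. There are also disjoint compact neighborhoods $O_k$ of these points in $\mathbb R_+^{3P}$ such that linearization at any point of $O_k$ has the unique solution $X^{k+1}$ on $Y$.

(III) Let $Q$ be a common denominator of the $X_i^k$, and let $M\ge1$ exceed all of them. The polytope $Y$ is the projection onto $x$ of the solution set of

$$\sum_k\lambda_k=1,\qquad x_i+\bar x_i=M,\qquad Q\bar x_i+\sum_kQX_i^k\lambda_k=QM,\qquad i=\overline{1,3P},\tag{24}$$

where all variables lie in $[0,M]$. The coefficients are nonnegative integers. We regard a term with coefficient $c$ as $c$ *occurrences* of its variable.

Build a grid with one row for each occurrence and one column for each variable. Each cell is a link. Its head is joined by connectors to the tails of the next cell to the right and the next cell below. The cell in which an occurrence meets its own variable has delay $\Lambda u$. Vertical connectors have constant delay $\Gamma$, and the other cells and connectors have zero delay. Add two kinds of origin-destination pairs, attached to the grid by links of zero delay.

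* Each equation has a pair whose demand is its right-hand side. The origin is joined to the starts of the rows of that equation, and their ends are joined to the destination.
* Each variable $\xi$ has a pair with demand $M$ and two routes: its column and a direct link. We identify $\xi$ with the flow on the direct link. The delay of that link is $\Lambda M$ times the number of occurrences of $\xi$, plus $\Gamma$ times the number of vertical connectors in a column. If $\xi$ is the coordinate $x_{\tau,l}$, we add $b_\tau u^d$ to this delay.

Take $\Gamma>\Lambda F$. A straight row costs at most $\Lambda F$, so in an equilibrium of the linearized network no pair of the first kind uses a route that changes rows.

Let $z_o$ be the flow along the row of an occurrence $o$ of the variable $\xi(o)$. The corresponding cell carries $z_o+M-\xi(o)$, and $\sum_oz_o$ is constant. Hence the affine parts of the delays contribute to the objective exactly

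$$\frac\Lambda2\sum_o(z_o-\xi(o))^2+\text{const}.$$

This is a quadratic penalty for the system (24), on a compact set of vectors $(z,\xi)$ that does not depend on $\Lambda$.

Let $\Lambda\to\infty$ and let the point of linearization converge within $O_k$. Every limit point of the corresponding minimizers has zero penalty and solves the limiting linearized problem on $Y$. Its $x$-part is therefore $X^{k+1}$. By compactness, for sufficiently large $\Lambda$ one step takes every flow with $x\in O_k$ to a flow with $x\in O_{k+1}$, for all $k$.

A process that starts with $x\in O_0$ thus visits the disjoint compact sets $O_k$ cyclically. Theorem 5 is proved. □

On the same networks, the process (7) converges from every positive initial point by Theorem 2.

## 4. A SYSTEM OPTIMUM AND A PROBLEM OF NONLINEAR PROGRAMMING

A system optimum minimizes $\sum_{i=1}^mf_it_i(f_i)$ over $K$. This is problem (1) for the marginal delays $(xt_i(x))'$.

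**Theorem 6.** *Let every delay be a finite sum of terms $a+cx$, $bx^d$ with $d>1$, and $b(e^{cx}-1)$, with nonnegative coefficients. Then Theorems 1–3, applied to the marginal delays, hold for the system optimum. Theorem 4 holds if there are no exponential terms and all exponents of the nonlinear terms are at least $2$.*

**Proof.** The marginal terms are $a+2cx$, $(d+1)bx^d$ and $b((1+cx)e^{cx}-1)$. For $b,c>0$, the last has the derivative $bc(2+cx)e^{cx}$, which is positive, increasing and log-concave. So all the terms are admissible. Theorem 6 is proved. □

The network entered the proofs of Theorems 2 and 4 only through the convexity of $\Omega$ and the boundedness of $K$. Consider, then, the problem

$$\min_{y\in Y}\ Z(y)=\varphi(y)+\sum_{i=1}^nT_i(h_i(y)).\tag{25}$$

Here $Y$ is a nonempty compact convex set, $\varphi$ is convex and continuously differentiable, and the functions $h_i:Y\to[0,S]$ are convex and continuous. The $T_i$ are the integrals of nonlinear admissible functions $g_i$, as in (1). The process becomes

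$$\begin{gathered}y^{k+1}\in\operatorname*{Argmin}_{y\in Y}\Big[\varphi(y)+\sum_{i=1}^nq_i(s_i^k,h_i(y))\Big],\\ s_i^{k+1}=\max\{h_i(y^{k+1}),\kappa_i(s_i^k)\}.\end{gathered}\tag{26}$$

**Theorem 7.** *Let $y^*$ solve* (25). *For every $s^0\in(0,S]^n$, the process* (26) *satisfies $Z(y^k)\to Z(y^*)$ and $s^k\to h(y^*)$. The subvector of components with $h_i(y^*)>0$ converges quadratically. If $g_i(x)=b_ix^{d_i}$ with $2\le d_i\le d$, then the variant with the floor of Section 2 satisfies the estimate of Theorem 4.*

**Proof.** The set $\Omega=\{(y,u):y\in Y,\ u\ge h(y)\}$ is convex. Hence (9) and (10) hold with $y$ in place of $f$ and $h_i(y)$ in place of $f_i$, $i\in N$. With these substitutions, the proof of Theorem 2, including (14), and the proof of the estimate in Theorem 4 apply unchanged. Theorem 7 is proved. □

With $h_i(y)=|\langle v_i,y\rangle-z_i|$, problem (25) is $\ell_p$ regression, $p>2$, over a compact convex set. With $h_i(y)=|y_i|$ and bounded flows, it describes pipe networks with power-law head loss, where zero flows are a known difficulty for Newton solvers [9].

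## CONCLUSION

For admissible delays, successive linearization converges globally on every network once the tangents are truncated at the free-flow times. It needs no step size, and it retains quadratic convergence on the used nonlinear links even at degenerate equilibria. Without truncation, convergence can fail for every BPR exponent greater than one. Our uniform iteration bound requires a floor and nonlinear exponents of at least two. We have not determined whether a polynomial bound holds without the floor, or how accurately the auxiliary problems must be solved.
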